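# An exact form of the large $N$ expansion for the ungapped Coulomb gas on a circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ unit charges on a circle at any inverse temperature $\beta>0$, in an analytic external field of strength $N$, such as the field of large point charges inside the circle. Assuming that the equilibrium density is strictly positive, we prove an exact formula for the partition function. After the electrostatic and entropy factors are removed, what remains is a constant plus a convergent sum of simple poles at $N=r-2s/\beta$, with $r,s\ge1$. The residues do not depend on $N$. They are integrals over $r$ charges and $s$ opposite charges on two concentric circles. The formula holds at every positive integer $N$, and at every non-real $N$ when the moments of the gas are continued as rational functions. It gives the Borel transform of the $1/N$ series explicitly and shows that the series is Borel summable in the imaginary directions. For irrational $\beta$, the Borel sum returns the exact partition function at every $N=1,2,\dots$. We give applications to polynuclear growth and to closed string emission from a decaying D-brane.

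## 1. Introduction

Jokela, Järvinen and Keski-Vakkuri [1] studied the Dyson gas in the presence of external charges that grow in proportion to the number $N$ of particles. They proposed a series
$$\log Z=C_0N^2+C_1N+C_2+\cdots,$$
computed $C_0$ by electrostatics, and gave a heuristic derivation of $C_1$.

Both of their main applications need more than an asymptotic series. String emission from a decaying D-brane requires the partition function at complex $N$, which asymptotics along the integers do not control. In the polynuclear growth (PNG) model, above the typical height, the series terminates, and the whole tail probability lies beyond all orders. So one would like to know which function of $N$ the series represents, and whether the exact partition function can be recovered from it.

Expansions to all orders for $\beta$-ensembles on the line were established by Borot and Guionnet [2], and factorial upper bounds for topological recursion by Borot, Eynard and Giacchetto [3]. Borel sums have been computed in models whose free energy is known in closed form [4]. For more general matrix models there is an extensive formal and numerical theory of transseries [5]. It involves eigenvalues of negative charge [6], which were found in the ungapped Gross–Witten–Wadia model by a saddle-point calculation [7]. On the circle, exact formulas are provided by the Geronimo–Case–Borodin–Okounkov identity at $\beta=2$ [8], and by a series of Jack polynomials at general $\beta$ [9, 10]. When the field has strength $N$, however, the Jack series is dominated by partitions with of order $N^2$ boxes, and it does not exhibit the large $N$ expansion.

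In this paper we answer both questions throughout the ungapped phase, where the equilibrium density is analytic and strictly positive. For every $\beta>0$ we prove that the normalized partition function equals
$$e^{C_0N^2+C_1N}\Big(e^{C_2}+\sum_{r,s\ge1}\frac{c_{rs}I_{rs}}{N-r+2s/\beta}\Big).$$
Here $c_{rs}$ is an elementary product. The number $I_{rs}$ is an $(r+s)$-fold integral, independent of $N$ and exponentially small in $rs$. The field is not assumed to be weak. Expanding the denominators produces the entire $1/N$ series, with explicit coefficients and remainder.

Several ingredients come from earlier work. We use the orthogonality of Jack polynomials [11] and that of super-Jack polynomials, due to Atai, Hallnäs and Langmann [12]. Changing variables to flatten the equilibrium density is a standard device [13]. The form of the sum is modelled on Zamolodchikov's pole expansion of conformal blocks [14]. The new steps are to identify the residues in $N$ with two-species gases, and to prove a stability bound for those gases that is uniform in both particle numbers.

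We do not obtain a formula with $N$-independent residues when the density has a gap or a charge lies on the circle. We also do not continue the Borel transform outside a vertical strip.

Section 2 states the formula and Section 3 proves it. Section 4 treats the $1/N$ series. Section 5 finds its exact rate of divergence for $\beta\neq2$ and one positive bulk charge, at almost every ungapped position. Section 6 treats several bulk charges, the PNG model and string emission. A Gaussian integral is evaluated in Appendix A.

## 2. The partition function as a sum over poles

Put $\kappa=\beta/2$ and $\alpha=2/\beta$, and let $m$ be normalized arc length on the unit circle. A function $f=\sum f_kz^k$ is called analytic if it is holomorphic near that circle. We write
$$\mathcal V(f)=\alpha\sum_{k\ge1}kf_kf_{-k},\qquad \mathbb A_S=\{u:e^{-S}<|u|<e^S\},\qquad x_{rs}=r-\alpha s .$$

### 2.1 The gas and its continuation in $N$

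Let $E_N$ be expectation for $N$ points $z_j$ on the unit circle with density proportional to $\prod_{i<j}|z_i-z_j|^\beta$. Put $p_k=\sum_jz_j^k$. For analytic $f$ with $f_0=0$, define
$$D_N(f)=E_N\exp\sum_jf(z_j).$$
For $f=\beta\sum_a\xi_a\log|z-w_a|$ with $|w_a|<1$, this is the partition function of [1], divided by Dyson's normalization and by the mutual interaction of the external charges.

We recall some facts about Jack functions [11, VI.10]. Let $P_\lambda$ and $Q_\lambda=b_\lambda P_\lambda$ be the dual Jack bases with parameter $\alpha$, where $b_\lambda>0$. They are real polynomials in $p_1,p_2,\dots$, with coefficients continuous in $\alpha>0$. A star denotes the substitution $p_k\mapsto p_{-k}$. The products $P_\lambda Q_\mu^*$ form a basis of $\mathcal P=\mathbb C[p_k:k\ne0]$. If $\lambda$ has at most $N$ rows, then
$$E_N[P_\lambda Q_\mu^*]=\delta_{\lambda\mu}R_\lambda(N),\qquad R_\lambda(N)=R_\lambda(N;\alpha)=\prod_{(i,j)\in\lambda}\frac{N-x_{i-1,j-1}}{N-x_{ij}} .\tag{1}$$
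Otherwise the expectation is zero.

Let $f_\pm$ denote the specializations $p_k\mapsto\alpha kf_{\pm k}$, and put $J_\lambda(f)=Q_\lambda(f_+)P_\lambda(f_-)$. This is nonnegative for real $f$. The Cauchy identity gives $\sum_\lambda J_\lambda(f)=e^{\mathcal V(f)}$ and, with (1), the known expansion [10]
$$D_N(f)=\sum_\lambda J_\lambda(f)R_\lambda(N),\tag{2}$$
summed over partitions with at most $N$ rows. With the Cauchy–Schwarz inequality it also gives
$$\sum_\lambda e^{\varepsilon|\lambda|}|J_\lambda(f)|\le\exp\Big(\frac\alpha2\sum_{k\ne0}|k|e^{\varepsilon|k|}|f_k|^2\Big).\tag{3}$$

For $F\in\mathcal P$, the moment $E_NF$ agrees with one rational function of $N$ at all large integers. For non-real $N$ we define $E_NF$ to be that function. Accordingly, we define $D_N(f)$ by (2), summed over all partitions. Convergence is checked in Section 3.1. The allowed values of $N$ are thus
$$\mathcal N=\{1,2,\dots\}\cup(\mathbb C\setminus\mathbb R).$$

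We write $E_\infty$ for expectation when $p_k=\overline{p_{-k}}=\sqrt{\alpha k}\,X_k$ for $k\ge1$, with independent standard complex Gaussians $X_k$. It satisfies $E_\infty[P_\lambda Q^*_\mu]=\delta_{\lambda\mu}$.

### 2.2 The electrostatic data

Let $\rho$ be analytic and strictly positive on the circle, with $\int\rho\,dm=1$. Its potential on the circle is
$$U(z)=-\int\log|z-z'|\,\rho(z')\,dm(z')=\frac12\sum_{k\ne0}\frac{\rho_k}{|k|}z^k .$$
We study the weight $f=\beta NU+g$, where $g$ is analytic, possibly complex, and $g_0=0$. The field $\beta NU$ is the one whose equilibrium density is $\rho$.

For example, real charges $\xi_a=\sigma_aN$ at $w_a$ correspond to $g=0$ and
$$\rho=1+\sum_a\sigma_a(1-\Pi_{w_a}),\qquad \Pi_w(z)=\frac{1-|w|^2}{|z-w|^2},\tag{4}$$
provided that this function is positive.

Put $h=g+(\kappa-1)\log\rho$ and
$$C_0=\kappa\sum_{k\ge1}\frac{\rho_k\rho_{-k}}k,\qquad C_1=\int h\rho\,dm,\qquad C_2=\mathcal V(h).$$
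For $g=0$, the first two are the electrostatic and entropy terms of [1].

The map
$$\varphi(z)=z\exp\sum_{k\neq0}\frac{\rho_k}kz^k,\qquad \frac{z\varphi'(z)}{\varphi(z)}=\rho(z),$$
is a diffeomorphism of the circle that sends $\rho\,dm$ to $dm$. Let $\psi=\varphi^{-1}$.

Call a map *admissible* on $\mathbb A_S$ if it is holomorphic, injective and zero-free there, and the image of the unit circle winds once positively around $0$. Fix any $S>0$ such that $\psi$ is admissible and $g\circ\psi$ is holomorphic on $\mathbb A_S$.

For every admissible $\psi$, the function
$$K(u,v)=\log\frac{\psi(u)-\psi(v)}{u-v}=\sum_{k,l}K_{kl}u^kv^l$$
is single-valued and holomorphic on $\mathbb A_S^2$. Indeed, the quotient has no zeros, and by symmetry its winding numbers in $u$ and in $v$ are equal. Their sum is the winding number of $\psi'$, which is zero by the theorem of turning tangents. It follows also that
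$$\ell=h\circ\psi=g\circ\psi+(1-\kappa)\log(u\psi'/\psi)$$
is holomorphic on $\mathbb A_S$. Define
$$\Psi=\exp\Big(\kappa\sum_{k,l\ne0}K_{kl}p_kp_l+\sum_{k\ne0}\ell_kp_k\Big).\tag{5}$$

### 2.3 The two-species gas and the main result

Fix $0<b<S$. Take a circular $\beta$-ensemble $z_1,\dots,z_r$ on $|z|=e^{-b}$, and an independent circular $(4/\beta)$-ensemble $y_1,\dots,y_s$ on $|y|=e^b$. Give the second species charge $-\alpha$, so that
$$p_k=\sum_iz_i^k-\alpha\sum_jy_j^k .$$
For a function $F$ of these power sums, set
$$\langle F\rangle_{rs}=\mathbb E\Big[F\prod_{i,j}\frac1{(1-z_i/y_j)(1-y_j/z_i)}\Big].\tag{6}$$
For $F\in\mathcal P$ or $F=\Psi$, this does not depend on $b$. To see this, multiply one species by a complex number near the unit circle. The result is holomorphic in that number and invariant under rotation, hence constant.

Finally, put
$$c_{rs}=(r-\alpha s)\prod_{i=1}^{r-1}\Big(1-\frac{\alpha s}i\Big)\prod_{j=1}^{s-1}\Big(1-\frac{\kappa r}j\Big),\qquad \gamma_{rs}(N)=\frac{c_{rs}}{N-x_{rs}} .$$
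If $N$ is a positive integer and $r>N$, the factor with $i=r-N$ equals $-(N-x_{rs})/(r-N)$. We always cancel it against the denominator. Then $\gamma_{rs}(N)$ is defined for all $N\in\mathcal N$ and is continuous in $\alpha$.

**Theorem 1.** *Let $\beta>0$. Let $\rho$ be analytic and strictly positive with mean one, and let $g$ be analytic with mean zero. Put $I_{rs}=\langle\Psi\rangle_{rs}$. Then, for every $N\in\mathcal N$,*
$$W(N):=e^{-C_0N^2-C_1N}D_N(\beta NU+g)=e^{C_2}+\sum_{r,s\ge1}\gamma_{rs}(N)\,I_{rs}.\tag{7}$$
*For each $b<S$ there is a constant $C$ with $|I_{rs}|\le Ce^{-2brs}$ for all $r,s$, and the series converges absolutely. If $g$ is real, then $I_{rs}\ge0$.*

The choice $\rho=1$, $g=f$ gives an exact expansion of $D_N(f)$ for every analytic weight. For a field of strength $N$ that choice leaves $N$ inside the integrals. Positivity of the equilibrium density is what allows us to remove it.

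## 3. Derivation of the pole expansion

### 3.1 Polynomial observables

We begin with two estimates. Their constants depend only on $\alpha$, locally uniformly. If $n$ is a positive integer and $\lambda$ has at most $n$ rows, then
$$0<R_\lambda(n)\le e^{C\sqrt{|\lambda|}} .\tag{8}$$
Indeed, the factor of the box $(i,j)$ is $1+(1-\alpha)/(n-i+\alpha j)$. The integer $d=n-i+j\ge1$ takes each value at most $d$ times, so $\sum_{(i,j)\in\lambda}1/d\le2\sqrt{|\lambda|}$.

Next, $\log(1+x)\le\sqrt x$ gives $\prod_{i\le r}(1+\alpha s/i)\le e^{2\sqrt{\alpha rs}}$, and similarly for the other product in $c_{rs}$. Hence, for all positive integers $n$,
$$|c_{rs}|+|\gamma_{rs}(n)|\le e^{C\sqrt{rs}} .\tag{9}$$
For $r\le n$ we used $n-x_{rs}\ge\alpha$, and for $r>n$ we used the cancellation above.

Call $(r,s)$ a *rim box* of $\lambda$ if $(r,s)\in\lambda$ and $(r+1,s+1)\notin\lambda$. Then $\lambda$ consists of the rectangle $(s^r)$, a diagram to its right, and a diagram below it. Put
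$$\lambda^{\to}=(\lambda_i-s)_{i\le r},\qquad\lambda^{\downarrow}=(\lambda'_j-r)_{j\le s},\qquad R^{rs}_\lambda=R_{\lambda^\to}(r;\alpha)\,R_{\lambda^\downarrow}(s;\kappa)>0 .$$
If $(r,s)$ is not a rim box, put $R_\lambda^{rs}=0$. The theorem of Atai, Hallnäs and Langmann states that, for all $\alpha>0$,
$$\langle P_\lambda Q_\mu^*\rangle_{rs}=\delta_{\lambda\mu}R_\lambda^{rs}.\tag{10}$$
This is [12, Theorem 3.1], divided by the two Dyson normalizations, with the one-species norms written using (1). It includes the case $(r+1,s+1)\in\lambda$, in which $P_\lambda$ vanishes identically on two-species configurations.

**Lemma 1.** *For $F\in\mathcal P$ and $N\in\mathcal N$,*
$$E_NF=E_\infty F+\sum_{r,s\ge1}\gamma_{rs}(N)\langle F\rangle_{rs},$$
*and the sum is finite.*

*Proof.* Suppose first that $\alpha$ is irrational, and take $F=P_\lambda Q_\mu^*$. The numbers $x_{ij}$ are then distinct. At a positive integer $N$, the product $R_\lambda(N)$ vanishes if $\lambda$ has more than $N$ rows. So (1) holds for all $\lambda$ and all $N\in\mathcal N$.

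The function $R_\lambda$ tends to $1$ at infinity. Its poles are simple and lie at the points $x_{rs}$ with $(r,s)$ a rim box. Splitting the diagram at such a box gives
$$R_\lambda(N)=R_{(s^r)}(N)\,R_{\lambda^\to}(N+\alpha s;\alpha)\,R_{\lambda^\downarrow}(\kappa(r-N);\kappa).$$
At $N=x_{rs}$ the last two factors give $R^{rs}_\lambda$. The first factor telescopes along diagonals:
$$R_{(s^r)}(N)=\prod_{i=1}^r\frac{N-i+1}{N-i+\alpha s}\ \prod_{j=1}^{s-1}\frac{N+\alpha j}{N-r+\alpha j}.$$
Its residue at $x_{rs}$ is $c_{rs}$. Therefore
$$R_\lambda(N)=1+\sum_{r,s}\gamma_{rs}(N)R_\lambda^{rs},\tag{11}$$
which is the assertion, by (10).

For a fixed $F\in\mathcal P$, only pairs with $rs$ at most the weighted degree of $F$ contribute. Every term is continuous in $\alpha$, so the identity extends to rational $\alpha$. ∎

By (8), (9) and (11), we have $|R_\lambda(N)|\le1+e^{C\sqrt{|\lambda|}}/|\operatorname{Im}N|$ for non-real $N$. With (3), this shows that (2) converges. The convergence is locally uniform in $N$, and uniform for $f$ bounded on a fixed annulus. Thus $D_N(f)$ is holomorphic in $N$ and in any holomorphic parameters of $f$.

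### 3.2 Stability of the two-species gas

The two species attract each other, and the quadratic form in (5) need not be small. Nevertheless, their combined effect is controlled by the positivity of planar Coulomb energy.

**Lemma 2.** *Let $\psi$ be any admissible map on $\mathbb A_S$, not necessarily preserving the circle, and let $\ell$ be holomorphic there. Define $\Psi$ by (5), and let $0<b<b'<S$. Then*
$$|\langle\Psi\rangle_{rs}|\le Ce^{-2brs}\qquad(r,s\ge1).$$
*Here $C$ depends only on $\beta,b,b'$ and bounds for $|K|$ on $\mathbb A_{b'}^2$ and $|\ell|$ on $\mathbb A_{b'}$. Under $E_\infty$, the variable $|\Psi|$ has an integrable majorant depending only on the same data.*

*Proof.* For $k\ge1$ put
$$X_k=\sqrt{\kappa/k}\sum_i(z_i/|z_i|)^k,\qquad Y_k=\sqrt{\alpha/k}\sum_j(y_j/|y_j|)^k,\qquad T_k=|X_k|^2+|Y_k|^2 .$$
Then
$$p_k=\sqrt{\alpha k}\,(e^{-bk}X_k-e^{bk}Y_k),\qquad p_{-k}=\sqrt{\alpha k}\,(e^{bk}\bar X_k-e^{-bk}\bar Y_k).$$
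Each factor in (6) equals $-(z_i/y_j)(1-z_i/y_j)^{-2}$. So the modulus of the integrand is $e^{-2brs}e^{B+L}$, where
$$B=\kappa\operatorname{Re}\sum_{k,l\neq0} K_{kl}p_kp_l+2\operatorname{Re}\sum_{k\ge1}e^{-2bk}X_k\bar Y_k,\qquad L=\operatorname{Re}\sum_{k\neq0}\ell_kp_k .$$
Fix $\delta>0$ with $3\delta<\min(b,b'-b)$. As real forms in $(X,Y)$, the coefficients of $B$ are $O(e^{-3\delta(k+l)})$ and those of $L$ are $O(e^{-3\delta k})$.

*Step 1: the electrostatic inequality.* Consider any $(X,Y)$ with finitely many nonzero entries. Let $\nu_1,\nu_2$ be the real neutral measures on the inner and outer circles whose integrals of $(u/|u|)^k$ are $\sqrt{\alpha k}X_k$ and $-\sqrt{\alpha k}Y_k$, respectively. They have smooth densities. Put $\nu=\nu_1+\nu_2$ and
$$\mathcal E(\nu)=-\iint\log|u-v|\,d\nu(u)\,d\nu(v).$$
Expanding the logarithm gives
$$\kappa\mathcal E(\nu_1)+\kappa\mathcal E(\nu_2)=\sum_kT_k,\qquad\kappa\mathcal E(\nu)=\sum_kT_k-2\operatorname{Re}\sum_ke^{-2bk}X_k\bar Y_k .$$
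Also, $\operatorname{Re}\iint K\,d\nu\,d\nu=\mathcal E(\nu)-\mathcal E(\psi_*\nu)$. Hence
$$B=\sum_kT_k-\kappa\,\mathcal E(\psi_*\nu).\tag{12}$$

Let $U_i$ be the logarithmic potential of $\nu_i$. Choose smooth radial cutoffs $\chi_i$, equal to $1$ near the respective circles, with disjoint compact supports in $\mathbb A_{b'}$. Put $H=\chi_1U_1+\chi_2U_2$ and $E=\mathcal E(\nu_1)+\mathcal E(\nu_2)$. The Fourier series of the $U_i$ give
$$\int H\,d\nu=E,\qquad\int|\nabla H|^2\le CE .$$
Extend $H\circ\psi^{-1}$ by zero to the plane. By conformal invariance it has the same Dirichlet integral as $H$. Green's formula and Cauchy–Schwarz now give
$$E^2=\Big(\int H\circ\psi^{-1}\,d\psi_*\nu\Big)^2\le\frac{\mathcal E(\psi_*\nu)}{2\pi}\int|\nabla H|^2\le CE\,\mathcal E(\psi_*\nu).$$
By (12), there is $\eta\in(0,1)$, depending only on $b,b'$, such that
$$B\le(1-\eta)\sum_kT_k.\tag{13}$$

*Step 2: high modes.* For an actual configuration, apply (13) to the modes $k\le k_0$. The remaining terms of $B$ are bounded by
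$$Ce^{-\delta k_0}\Big(\sum_ke^{-2\delta k}\sqrt{T_k}\Big)^2\le\frac\eta4\sum_ke^{-2\delta k}T_k$$
once $k_0$ is large. Similarly, $L\le C+\frac\eta4\sum_ke^{-2\delta k}T_k$. Thus
$$B+L\le C+\sum_k\theta_kT_k,\qquad\theta_k=(1-\eta)\mathbf 1_{k\le k_0}+\frac\eta2e^{-2\delta k}.\tag{14}$$
Choose $0<\varepsilon\le\delta$ with $(1-\eta/2)e^{\varepsilon k_0}<1$. The sequence $\theta_ke^{\varepsilon k}$ is then summable, with supremum less than $1$.

*Step 3: averaging.* By (2), (3) and (8), every finite complex sequence $(a_k)$ satisfies
$$\mathbb E\exp\Big(2\operatorname{Re}\sum_k\bar a_kX_k\Big)\le C_\varepsilon\exp\sum_ke^{\varepsilon k}|a_k|^2,$$
uniformly in $r$. Take the $a_k$ to be independent centred complex Gaussians of variance $\theta_k$ and integrate. Monotone convergence gives
$$\mathbb E\exp\sum_k\theta_k|X_k|^2\le C_\varepsilon\prod_k(1-\theta_ke^{\varepsilon k})^{-1}<\infty .$$
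The same argument applies to $Y$, uniformly in $s$. Since $X$ and $Y$ are independent, (14) proves the first assertion.

For $E_\infty$, repeat Steps 1 and 2 with a single measure on the unit circle. This gives the integrable majorant $\exp(C+\sum\theta_k|X_k|^2)$. ∎

### 3.3 Removing the external field

Let $N$ be a positive integer, and substitute $z_j=\psi(u_j)$ in $D_N(\beta NU+g)$. On the circle put $k=\operatorname{Re}K$, and write $k(\mu,\mu')=\iint k\,d\mu\,d\mu'$. We have
$$k(u,u)=\log|\psi'(u)|=-\log\rho(\psi(u)),\qquad U(\psi(u))=-\int k(u,v)\,dm(v).$$
Put $\mu=\sum_j\delta_{u_j}$ and $\nu=\mu-Nm$. The logarithm of the new weight, including the Jacobian, is
$$\kappa k(\mu,\mu)-2\kappa Nk(\mu,m)+\mu(\ell)=\kappa k(\nu,\nu)+\nu(\ell)+C_0N^2+C_1N .$$
Here we used $-\kappa k(m,m)=\kappa\int U\rho\,dm=C_0$ and $m(\ell)=C_1$.

On the circle, $\operatorname{Im}K(u,v)$ is a function of $u$ plus a function of $v$. It therefore does not contribute when integrated against the neutral measure $\nu$ in both variables. We obtain
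$$W(N)=E_N\Psi\qquad(N=1,2,\dots).\tag{15}$$

*Proof of (7).* Suppose first that $\rho$ and $g$ are Laurent polynomials. Replace them by $\rho_t=1+t(\rho-1)$ and $tg$, and mark the corresponding objects with a subscript $t$.

In the angular coordinate, $\varphi_t$ has derivative $\rho_t$. This has positive real part on a fixed thin strip, for $t$ in a small complex neighbourhood of $[0,1]$. The map is therefore injective on that strip. After shrinking to a connected neighbourhood $\mathcal T$ of $[0,1]$, its image contains a fixed thinner strip. Thus $\psi_t$ is admissible on a fixed annulus, and $K_t,\ell_t$ are holomorphic in $t\in\mathcal T$.

Fix $N\in\mathcal N$. By (9) and Lemma 2, the function
$$\widetilde W_t(N)=E_\infty\Psi_t+\sum_{r,s}\gamma_{rs}(N)\langle\Psi_t\rangle_{rs}$$
is holomorphic on $\mathcal T$ and may be differentiated under the sum and the expectations. The function $W_t(N)$ is also holomorphic there. We compare their Taylor coefficients at $t=0$.

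The Taylor coefficients of $\psi_t$ are Laurent polynomials. So are those of $K_t$ and $\ell_t$, and $K_0=\ell_0=0$. Hence $\Psi_t=\sum_jt^j\Psi^{(j)}$ with $\Psi^{(j)}\in\mathcal P$. Lemma 1 gives
$$[t^j]\widetilde W_t(N)=E_N\Psi^{(j)}.$$
For positive integers $N$, this equals $[t^j]W_t(N)$ by (15).

If $d$ bounds the degrees of $\rho$ and $g$, then $J_\lambda(t(\beta NU+g))$ vanishes to order at least $|\lambda|/d$ in $t$. So only finitely many partitions contribute to $[t^j]W_t(N)$. This coefficient is therefore given by one rational function of $N$, at non-real $N$ and at all large integers. The same is true of $E_N\Psi^{(j)}$. The two rational functions agree at large integers, hence identically.

Thus $W_t(N)=\widetilde W_t(N)$ throughout $\mathcal T$, and in particular at $t=1$.

For general $\rho$ and $g$, use their Fourier truncations. These converge uniformly on an annulus, and the truncated densities are eventually positive. The corresponding $K$ and $\ell$ converge uniformly on a fixed smaller annulus. We may pass to the limit using (3), (9) and Lemma 2. Finally, $E_\infty\Psi=e^{C_2}$ by Appendix A. This proves (7), and the bound on $I_{rs}$ is Lemma 2. ∎

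### 3.4 Positivity of the residues

Let $\alpha$ be irrational and $x=x_{rs}$. Compute $\lim_{y\downarrow0}iy\,W(x+iy)$ from (7), and again from (2) and (11). Dominated convergence applies in both cases. Dividing by $c_{rs}\ne0$ gives
$$I_{rs}=e^{-C_0x^2-C_1x}\sum_\lambda J_\lambda(\beta xU+g)\,R_\lambda^{rs}.\tag{16}$$
Both sides are continuous in $\alpha$, by (3) and (8), so (16) holds for all $\alpha>0$. For real $g$ every term is nonnegative. This completes the proof of Theorem 1. ∎

## 4. Resummation of the $1/N$ series

Define
$$d_j=\sum_{r,s}c_{rs}I_{rs}\,x_{rs}^j,\qquad\mathcal B(\zeta)=\sum_{r,s}c_{rs}I_{rs}\,e^{x_{rs}\zeta}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(i) For each $0<A<\min(2,\beta)S$ there is a constant $C$ such that*
$$\Big|W(N)-e^{C_2}-\sum_{j<M}\frac{d_j}{N^{j+1}}\Big|\le\frac{C\,M!}{(A|N|)^M}$$
*for all $M\ge0$, whenever $N$ is a positive integer or $|\operatorname{Im}N|\ge1$.*

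*(ii) The Borel transform $\sum_j d_j\zeta^j/j!$ equals $\mathcal B(\zeta)$. It is holomorphic for $-\beta S<\operatorname{Re}\zeta<2S$ and bounded on closed substrips. Moreover,*
$$W(N)=e^{C_2}+\int_0^{\mp i\infty}e^{-N\zeta}\mathcal B(\zeta)\,d\zeta\qquad(\pm\operatorname{Im}N>0).\tag{17}$$

*(iii) If $\beta$ is irrational, then $W(n)=\lim_{y\to0}W(n+iy)$ for every positive integer $n$.*

*(iv) If $\beta$ is irrational, $g$ is real, and $\rho$ is not a Poisson kernel $\Pi_w$, then the $1/N$ series has zero radius of convergence.*

*Proof.* We have $-\alpha rs\le x_{rs}\le rs$. By (9) and the bound on $I_{rs}$, the series $\mathcal B$ converges absolutely and uniformly on closed substrips of the stated strip. In particular, $\sum|c_{rs}I_{rs}|e^{A|x_{rs}|}<\infty$. The same holds with $\gamma_{rs}(N)$ in place of $c_{rs}$, uniformly over the values of $N$ in (i).

Iterating $N\gamma_{rs}=c_{rs}+x_{rs}\gamma_{rs}$ shows that the remainder in (i) is exactly
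$$N^{-M}\sum_{r,s}\gamma_{rs}(N)I_{rs}\,x_{rs}^M .$$
The bound $|x|^M\le M!A^{-M}e^{A|x|}$ gives (i). Termwise integration gives (ii).

For irrational $\beta$, no $x_{rs}$ is an integer, and $|\gamma_{rs}(n+iy)|\le|\gamma_{rs}(n)|$. Dominated convergence gives (iii).

For (iv), suppose that the series converges for large $|N|$. By (17), its sum is $W(N)$ for large $\operatorname{Im}N$. So $W$ continues across the real axis outside a bounded interval. As in Section 3.4, this forces $I_{r1}=0$ for all large $r$.

By (16) and positivity, $P_{(1^k)}(f_+)=0$ for all $k\ge r$, where $f=\beta(r-\alpha)U+g$. The $P_{(1^k)}$ are the elementary symmetric functions, and their generating function is
$$\sum_kP_{(1^k)}(f_+)(-z)^k=q(z)^{r-\alpha}\exp\Big(-\alpha\sum_{k\ge1}g_kz^k\Big),\qquad q(z)=\exp\Big(-\sum_{k\ge1}\frac{\rho_k}kz^k\Big).$$
For every large $r$ this is a polynomial of degree less than $r$. Taking consecutive ratios shows that $q$ is rational. Letting $r$ grow shows that $q$ has no finite pole and has degree at most one. Thus $q=1-\bar wz$ for some $w$, which means $\rho=\Pi_w$. ∎

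By (ii) and (iii), the large $N$ series determines the exact partition function at every $N$ when $\beta$ is irrational. At rational $\beta$ the partition function follows by continuity from the neighbouring series. In particular, the exponentially small terms at $\beta=2$ are determined by perturbation theory at nearby temperatures. A similar effect in quantum mechanics is discussed in [15].

## 5. The bulk one-point function

Take one charge $\xi=\sigma N$ with $\sigma>0$ at a point $w>0$, and put $g=0$. The density (4) is positive exactly when $w<w_c=1/(1+2\sigma)$, the critical radius of [1]. We have
$$\varphi(z)=z\Big(\frac{1-wz}{1-w/z}\Big)^\sigma .$$
Its critical points are $z_c\in(w,1)$ and $1/z_c$, where
$$(1+\sigma)\,w\,(z_c+z_c^{-1})=1+(1+2\sigma)w^2 .$$
Put $S(w)=-\log|\varphi(z_c)|$. This is the action of a complex eigenvalue instanton in the sense of [7].

**Theorem 3.** *Fix $\beta\ne2$ and $\sigma>0$. For almost every $w\in(0,w_c)$,*
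$$\limsup_{j\to\infty}\Big|\frac{d_j}{j!}\Big|^{1/j}=\frac1{\min(2,\beta)\,S(w)} .$$
*For such $w$, the Borel transform is singular at $2S(w)$ if $\beta>2$, and at $-\beta S(w)$ if $\beta<2$.*

*Proof.* We prove an upper bound for complex $w$, show that it is attained at $w=0$, and apply the maximum principle.

*The upper bound.* Choose a connected complex neighbourhood $\Omega$ of $[0,w_c)$, inside the unit disc, on which $z_c/w$ and $\varphi(z_c)/w$ are holomorphic and nonzero. At $w=0$ their values are $1+\sigma$ and
$$\Lambda=(1+\sigma)^{1+\sigma}\sigma^{-\sigma}.$$
Then $S(w)+\log|w|$ is harmonic on $\Omega$. For $w\neq0$, the function
$$G(z)=\log|\varphi(z)|=(1+\sigma)\log|z|+\sigma\log|1-wz|-\sigma\log|z-w|$$
is harmonic and proper on the sphere minus $\{0,w,1/w,\infty\}$. Its only critical values are $\pm S(w)$. Shrink $\Omega$ so that $|G|<S(w)$ on the unit circle.

The component of $\{|G|<S(w)\}$ containing the circle has no critical points, so it is an annulus foliated by level curves. The conjugate differential of $G$ has period $2\pi$ on the unit circle. Therefore $\varphi$ maps this component conformally onto $\mathbb A_{S(w)}$. Its inverse is admissible and holomorphic in $w$.

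It follows that $I_{rs}(w)$ is holomorphic on $\Omega\setminus\{0\}$. Lemma 2 shows that
$$v_r(w)=\frac1r\log|I_{r1}(w)|+2S(w)\le o(1)\qquad(r\to\infty),\tag{18}$$
uniformly on compact subsets of $\Omega\setminus\{0\}$.

*The value at the origin.* In (16), the term $J_\lambda$ is proportional to $w^{2|\lambda|}$, and the smallest contributing partition is $(1^r)$. Hence $I_{r1}(w)/w^{2r}$ extends holomorphically to $0$. Its value there is
$$\frac{r!}{(\alpha)_r}\binom{\sigma(r-\alpha)+r-1}{r}^2=\Lambda^{2r}e^{o(r)},$$
where $b_{(1^r)}=r!/(\alpha)_r$ and $(\alpha)_r$ is the rising factorial. Thus $v_r$ is subharmonic on $\Omega$ for large $r$, and $v_r(0)\to0$. By the maximum principle, (18) also holds near $0$.

*Equality almost everywhere.* For a locally uniformly bounded above sequence of subharmonic functions, the upper semicontinuous regularization $v^*$ of $v=\limsup v_r$ is subharmonic and equals $v$ outside a polar set [16, Theorem 3.4.3]. Here $v^*\le0$ and $v^*(0)=0$, so $v^*\equiv0$. Polar subsets of the line have measure zero. For almost every real $w\in(0,w_c)$ we therefore have
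$$\limsup_r I_{r1}^{1/r}=e^{-2S(w)}.\tag{19}$$
The same argument gives (19) for $I_{1s}$ as $s\to\infty$. In that case the smallest partition is the row $(s)$, with coefficient
$$\frac{s!}{(\kappa)_s}\binom{\sigma(s-\kappa)+s-1}{s}^2=\Lambda^{2s}e^{o(s)} .$$

*The singularity.* Let $\beta>2$, so that $0<\alpha<1$. Then $c_{r1}>0$ and $c_{r1}^{1/r}\to1$. The part of $\mathcal B$ with $s=1$ is
$$e^{-\alpha\zeta}\sum_rc_{r1}I_{r1}e^{r\zeta}.$$
Its coefficients are nonnegative, so by (19) and Pringsheim's theorem it is singular at $\zeta=2S(w)$. The part with $s\ge2$ is holomorphic for $0<\operatorname{Re}\zeta<4S(w)$ and cannot cancel this singularity.

If $\beta<2$, then $c_{1s}<0$ and $|c_{1s}|^{1/s}\to1$. The terms with $r=1$ give a singularity at $-\beta S(w)$ in the same way. Theorem 2(ii), with $S=S(w)$, now identifies the radius of convergence. ∎

## 6. Bulk $n$-point functions

### 6.1 Polynuclear growth

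At $\beta=2$ every $c_{rs}$ vanishes. For a positive integer $N$, the cancellation in $\gamma_{rs}(N)$ leaves a nonzero value only when $r=N+s$. In that case
$$\gamma_{N+s,s}(N)=-\frac Ns\prod_{\substack{1\le i<r\\ i\ne s}}\Big(1-\frac si\Big)\prod_{j=1}^{s-1}\Big(1-\frac rj\Big)=-1 .$$

Consider the PNG model of [1, Section 6], with left-right symmetric weights $w_a\in(0,1)$ of multiplicities $m_a$. As recalled there, the distribution function of its maximal height is
$$\Pr(h^\square\le N)=\prod_{a,b}(1-w_aw_b)^{m_am_b}\;D_N\Big(2\sum_am_a\log|z-w_a|\Big).$$
Take $\sigma_a=m_a/N$ in (4). The prefactor is then $e^{-C_0N^2}$, and $C_1=C_2=0$. The density is positive exactly when $N>\sum_a2m_aw_a/(1-w_a)$. Under that condition, Theorem 1 gives
$$\Pr(h^\square>N)=\sum_{s\ge1}I_{N+s,s},\qquad0\le I_{N+s,s}\le Ce^{-2bs(N+s)}\quad(b<S).$$
The array $(I_{rs})$ depends only on the $w_a$ and $\sigma_a$. Thus a single array gives the exact tail probability for all systems with the same weights and proportions.

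### 6.2 Closed string emission

In the D-brane problem the charges are imaginary, and $N$ is fixed by neutrality. At general $\beta$, which corresponds to timelike Liouville theory with a boundary interaction, the condition is
$$N=1-\alpha-\sum_a\xi_a .\tag{20}$$
Passing to non-integer $N$ requires a prescription; see [17] for recent work. We use the continuation of Section 2.1, and make no claim that it agrees with other prescriptions.

For distinct $w_a$ in the open disc, include the free-field factor and define
$$\mathcal G(w)=\prod_{a<b}|w_a-w_b|^{\kappa\xi_a\xi_b}\prod_{a,b}|1-w_a\bar w_b|^{\kappa\xi_a\xi_b/2}\;D_N(f_w),\qquad f_w=\beta\sum_a\xi_a\log|z-w_a| .$$
We have omitted a normalization that depends only on $N$.

**Theorem 4.** *Let $\beta>0$, and suppose that the number $N$ in (20) is not real.*

*(i) For every automorphism $\tau$ of the disc,*
$$\mathcal G(\tau w)=\prod_a|\tau'(w_a)|^{-2\Delta_a}\,\mathcal G(w),\qquad\Delta_a=\frac{\kappa\xi_a^2}4+\frac{(1-\kappa)\xi_a}2 .$$

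*(ii) Let $\xi_a=-iE\omega_a$, where $E>0$, $\omega_a>0$ and $\sum\omega_a=1$. For all positions in the open disc, $D_N(f_w)$ is given by (7) and (17), with*
$$N=1-\alpha+iE,\qquad\rho=\sum_a\omega_a\Pi_{w_a},\qquad g=(2-\beta)U .$$
*In particular, at fixed positions and fixed $\omega_a$,*
$$D_N(f_w)=e^{C_0N^2+C_1N+C_2}\big(1+O(1/E)\big)\qquad(E\to\infty).$$

*Proof.* First let $N$ in (20) be a positive integer, and substitute $z_j\mapsto\tau z_j$ in the integral for $D_N(f_{\tau w})$. Use
$$|\tau z-\tau z'|^2=|\tau'(z)||\tau'(z')||z-z'|^2.$$
The total power of $|\tau'(z_j)|$ is $\kappa(N-1+\sum_a\xi_a)+1=0$. Hence
$$D_N(f_{\tau w})=\prod_a|\tau'(w_a)|^{\kappa\xi_aN}D_N(f_w).\tag{21}$$

Now let $N$ be non-real. Rotations preserve each $J_\lambda$, so it suffices to take $\tau z=(z+c)/(1+\bar cz)$. Expand both sides of (21) in $w_a,\bar w_a,c,\bar c$. The coefficient $J_\lambda(f_w)$ is polynomial in the $\xi_a$ and homogeneous of degree $2|\lambda|$ in $(w,\bar w)$. So each Taylor coefficient is a rational function of the $\xi_a$, with a denominator depending only on $N$.

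The coefficients on the two sides agree on all the hyperplanes on which $N$ is a large integer. They therefore agree identically. Real analyticity extends (21) to all $w_a$ and $c$ in the disc.

The free-field factor in $\mathcal G$ contributes the additional power $\kappa\xi_a\sum_b\xi_b-\kappa\xi_a^2/2$ of $|\tau'(w_a)|$. With (20), this proves (i).

For (ii), the stated density is analytic and strictly positive, and its potential is $U=-\sum_a\omega_a\log|z-w_a|$. Therefore
$$f_w=\beta(N-1+\alpha)U=\beta NU+g,$$
and Theorems 1 and 2 apply. ∎

Emission configurations thus always lie in the ungapped phase. With our continuation, one obtains the exact correlator by computing the series at large real $N$ and Borel summing it at the complex value (20). At $\beta=2$ the result is $D_N(f_w)=e^{\mathcal V(f_w)}$, and $\mathcal G$ is the Dirichlet correlator, in keeping with [18].

## Appendix A. The Gaussian term

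We prove that $E_\infty\Psi=e^{C_2}$. Let $\mathcal H$ be the real Hilbert space of neutral distributions on the unit circle with $\|\nu\|^2=\kappa\mathcal E(\nu)=\sum_k|X_k|^2$. The push-forward $A=\psi_*$ is bounded and invertible on $\mathcal H$, and
$$\kappa\iint K\,d\nu\,d\nu=\|\nu\|^2-\|A\nu\|^2 .$$
Since the $K_{kl}$ decay exponentially, $A^*A-1$ is of trace class. The Gaussian integration formula gives
$$E_\infty\Psi=\det(A^*A)^{-1/2}\,E_\infty e^{\nu(\ell\circ\psi^{-1})}=\det(A^*A)^{-1/2}e^{\mathcal V(h)} .$$

Identify $\mathcal H$ with its dual $H^{1/2}/\mathbb R$. Then $A^*$ is composition with $\psi$, which preserves the symplectic form $\oint f_1\,df_2$; compare [19]. Up to a constant, this form is represented by the Hilbert transform $\mathsf H$, an orthogonal operator with $\mathsf H^2=-1$. Thus $A\mathsf HA^*=\mathsf H$, and consequently
$$\mathsf H(A^*A)\mathsf H^{-1}=(A^*A)^{-1}.$$
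The positive number $\det(A^*A)$ equals its own reciprocal, so it is $1$. ∎
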